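# Doubly Exponential Plateaus of Mean-Volatility Actor-Critic for Risk-Averse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-volatility objective subtracts from the expected return a multiple of the variance of the per-step reward. Its actor-critic algorithm, MVAC, finds an approximate stationary point with the risk-neutral sample complexity, but it has been seen to stall where the trust-region method TRVO does not. We show that such plateaus can last for a doubly exponential time. For every positive level of risk aversion and every discount factor, we construct an environment with $S$ states, three actions and no spurious local optimum. With high probability and whatever its batch sizes, MVAC with a small step-size stays a constant away from optimal on it for $\exp(S^{S/2})$ iterations. The same bound holds for tabular softmax policies with exact gradients and a constant step-size. The risk-neutral exact-gradient algorithm is polynomial on such environments, and TRVO solves ours in $O(S^2\log(1/\epsilon))$ iterations. We complement this with a doubly exponential upper bound for exact MVAC on the same class of environments, and with a dimension-free rate for TRVO on all finite MDPs. Finally, we show that every policy improvement method for this objective, including policy iteration, can need exponentially many steps at a fixed discount factor.

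## 1 INTRODUCTION

In applications such as trading, the fluctuation of the reward from step to step matters along with its mean. The mean-volatility objective (Bisi et al., 2020) captures this concern. It also allows risk-neutral algorithms to be reused, since one only has to replace the reward $R$ by $R-\lambda(R-J)^2$, where $J$ is the expected return of the current policy. The main theoretical question is whether the guarantees of those algorithms carry over too.

Eldowa et al. (2022) gave a positive answer for stationary points. Their algorithm, MVAC, drives the squared gradient norm below $\epsilon$ with $O(\epsilon^{-2}\log\epsilon^{-1})$ samples, like its risk-neutral counterpart. In their experiments, however, MVAC was much slower than TRVO and ended on a different frontier. They conjectured that it had met a plateau, and they asked for a theoretical account of the superiority of TRVO.

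A small gradient cannot tell a plateau from a local optimum. We therefore ask how long these algorithms take to reach a policy that is locally optimal. Our contributions are the following.

(i) MVAC can need doubly exponential time. This happens even when every local optimum is global and the actions do not affect the transitions, a setting in which the risk-neutral problem is easy. In that setting we also prove a doubly exponential upper bound for exact gradients.

(ii) TRVO converges at a polynomial, dimension-free rate on every finite MDP. Together with (i), this gives a doubly exponential separation between the two algorithms.

(iii) No policy improvement method is polynomial in the size of the MDP alone. In particular, the strong polynomiality of policy iteration at a fixed discount factor is lost under risk aversion.

## 2 RELATED WORKS

Mean-volatility and TRVO are due to Bisi et al. (2020). Zhang et al. (2021) optimize the same objective through a sequence of standard MDPs (MVPI), and Xia (2020) and Ma et al. (2022) study policy iteration for it. These works prove monotone improvement or convergence to local optima. The auxiliary variable $y$ used below comes from this literature, and Xia and Ma (2023) search over it to find global optima.

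Risk-neutral softmax policy gradient converges to a global optimum (Agarwal et al., 2021), in polynomial time for bandits with uniform initialization (Mei et al., 2020). The closest work to ours is that of Li et al. (2023), who prove a lower bound of $S^{2^{\Omega(1/(1-\gamma))}}$ iterations for exact gradients. We borrow from them the idea of a chain of states, each of which raises the delay of the previous one to a power. Their delay travels through the transitions, so their bound is polynomial in $S$ for fixed $\gamma$. Ours travels through the scalar $J$ in the reward transformation. It is doubly exponential in $S$ even for $\gamma=0$, and it covers the sampled algorithm.

For potential games, Anagnostides et al. (2026) prove an exponential lower bound for follow the regularized leader. They also prove a doubly exponential one for fictitious play at exponentially small accuracy. For risk-averse gradients, Huang et al. (2021) and Greenberg et al. (2022) describe failures caused by a lack of gradient domination or by flat tails. The objective in our main construction is gradient dominated with a polynomial constant.

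Risk-neutral policy iteration is strongly polynomial for a fixed discount factor (Ye, 2011). Its exponential lower bounds need $\gamma\to1$ (Hollanders et al., 2012). Our construction for (iii) adapts the approximation of the square function by Yarotsky (2017). Our analysis of TRVO compares it with the conservative update of Kakade and Langford (2002).

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

We consider an MDP with $S$ states, $K\ge2$ actions, discount factor $\gamma\in[0,1)$ and a fixed initial distribution. Rewards lie in $[-1,1]$. They may be random, as in the experiments of Eldowa et al. (2022); see also Remark 1. An MDP is *uncontrolled* if its transitions do not depend on the action.

Let $d_\pi$ be the normalized discounted state-action distribution of a policy $\pi$. Define

$$J_\pi=\mathbb E_{d_\pi}[R],\qquad \eta_\pi=J_\pi-\lambda\,\mathbb E_{d_\pi}[(R-J_\pi)^2],\qquad \eta^*=\max_\pi\eta_\pi .$$

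We write $H=1/(1-\gamma)$ and $\Lambda=2+4\lambda$.

For $y\in\mathbb R$, let $R_y=R-\lambda(R-y)^2$, and let $V^\pi_y$ be the value function of $\pi$ for this reward. Both $\eta$ and $R_y$, for $|y|\le1$, range over intervals of length at most $\Lambda$. The normalized return for $R_y$, and its optimal value, are

$$L_\pi(y)=\mathbb E_{d_\pi}[R_y]=\eta_\pi-\lambda(J_\pi-y)^2,\qquad g(y)=\max_\pi L_\pi(y).\tag{1}$$

Let $A^\pi$ be the advantage function of $\pi$ for the reward $R_{J_\pi}$. The performance difference lemma and (1) give

$$\eta_{\pi'}-\eta_\pi=\mathbb E_{d_{\pi'}}[A^\pi]+\lambda(J_{\pi'}-J_\pi)^2.\tag{2}$$

### 3.2 Local Optimality

The *gap* of a policy is

$$G(\pi)=\max_{\pi'}\mathbb E_{d_{\pi'}}[A^\pi]=g(J_\pi)-\eta_\pi .$$

It is the largest derivative of the objective along a segment from $d_\pi$ to another occupancy measure. Thus $G(\pi)=0$ is the first-order condition for local optimality, and it does not depend on the parameterization. By (2), $0\le G(\pi)\le\eta^*-\eta_\pi$, with equality on the right when $\lambda=0$.

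### 3.3 The Actor-Critic Algorithm

We abbreviate $\pi_{\theta_t}$, $J_{\pi_t}$ and $\eta_{\pi_t}$ to $\pi_t$, $J_t$ and $\eta_t$. Iteration $t$ of MVAC (Eldowa et al., 2022, Algorithm 2) has three stages.

1. It computes $\hat J_t$ by averaging the normalized returns of fresh trajectories truncated after $T_J$ steps.
2. It trains a critic $\hat V_t$ on fresh transitions.
3. It draws $B$ further transitions $(s_l,a_l,R_l,s'_l)$, restarting with probability $1-\gamma$ after each one, and sets

$$\theta_{t+1}=\theta_t+\frac\alpha B\sum_{l=1}^B\delta_l\nabla\log\pi_t(a_l|s_l),\qquad \delta_l=R_l-\lambda(R_l-\hat J_t)^2+\gamma\hat V_t(s'_l)-\hat V_t(s_l).$$

Our only assumption on the critic is that $|\hat V_t|\le\Lambda H$. Both the direct and the factored TD critics of Eldowa et al. satisfy it when they are tabular, start from zero and have step-size at most one, because their updates are then convex combinations.

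*Exact MVAC* is the update $\theta_{t+1}=\theta_t+\alpha\nabla\eta(\theta_t)$, where $\nabla\eta=\mathbb E_{d_\pi}[A^\pi\nabla\log\pi]$. Both versions start from $\theta_0=0$.

We use two policy classes:

- The *tabular softmax* is $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$.
- The *tied softmax* with multiplicities $m_a$ is $\pi_\theta(a|s)\propto m_a\exp(\theta_{s,a}/\sqrt{m_a})$.

The tied softmax is the tabular softmax on $m_a$ copies of each action $a$, restricted isometrically to the subspace where copies have equal logits. By symmetry, exact MVAC produces the same policies in both classes.

### 3.4 The Trust-Region Algorithm

We analyse TRVO in the constrained form of Schulman et al. (2015), with the constraint imposed in every state and the subproblem solved exactly. Given a radius $\beta>0$ and an estimate $\hat A_t$ of $A^{\pi_t}$, the update is

$$\pi_{t+1}(\cdot|s)\in\arg\max_p\Big\{\sum_a p(a)\hat A_t(s,a)\ :\ \mathrm{KL}\big(\pi_t(\cdot|s)\,\|\,p\big)\le\beta\Big\}.$$

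## 4 MAIN RESULTS

All proofs are in Appendix A. For $\lambda>0$ we set $\rho=\min\{1,\lambda\}/250$ and $\epsilon_0=\lambda\rho^2/2$.

### 4.1 Actor-Critic Analysis

Without risk aversion, uncontrolled MDPs are easy. The following baseline is the bandit argument of Mei et al. (2020).

**Proposition 1.** *Let $\lambda=0$ and $\alpha\le1/2$. On every uncontrolled MDP, exact MVAC with the tabular softmax satisfies $\eta^*-\eta_T\le 2SK^2/(\alpha T)$.*

This guarantee fails for every $\lambda>0$.

**Theorem 1 (Doubly Exponential Plateau).** *Fix $\lambda>0$ and $\gamma\in[0,1)$. For every sufficiently large even $S$, there is an uncontrolled MDP with $S$ states, three actions and rewards in $\{-1,0,1\}$ such that*

$$\eta^*-\eta_\pi\le768\,S^2\,G(\pi)\quad\text{for every policy }\pi.\tag{3}$$

*On this MDP, the iterates satisfy*

$$\eta^*-\eta_t\ge\epsilon_0\quad\text{for all }t\le T^*:=\exp\big(S^{S/2}\big)\tag{4}$$

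*in each of the following cases.*

*(a) Exact MVAC is run with the tabular softmax and any step-size $\alpha\le1/\lambda$, after one action has been replaced by $100S$ copies.*

*(b) MVAC is run with the tied softmax of multiplicities $(100S,1,1)$, any step-size $\alpha\le S^{-4}$, and any batch sizes and trajectory lengths. In this case (4) holds with probability at least $1-e^{-S}$.*

By (3), every local optimum is global. By (3) and (4), every iterate up to $T^*$ has gap $\Omega(S^{-2})$. Meanwhile, the states are independent and uniform, the score function is bounded and smooth, and a tabular critic has no approximation error. These are the conditions under which stationarity guarantees are polynomial. In case (a) with $\alpha\le1/\Lambda$, for instance, the average squared gradient norm over $T$ iterations is at most $2\Lambda/(\alpha T)$.

For $\gamma=0$, the objective is the mean-variance of the return (Tamar et al., 2012), so the theorem applies to that criterion as well. It also transfers to the CVaR policy gradient (Tamar et al., 2015).

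**Corollary 1.** *Fix $q\in(0,1)$, and set $\lambda=(1-q)/2$ and $\gamma=0$. With different reward distributions on $[-1,1]$, inequality (3) and part (a) of Theorem 1 hold for the objective $\mathrm{CVaR}_q=\max_y\{y-\mathbb E[(y-R)_+]/q\}$.*

On uncontrolled MDPs, exact MVAC always leaves its plateaus, and two exponentials suffice.

**Theorem 2 (Upper Bound).** *Let $\lambda>0$, $\alpha\le1/\Lambda$ and $\epsilon\in(0,1]$. Consider an uncontrolled MDP in which every state has occupancy at least $d_{\min}>0$. Exact MVAC with the tabular softmax reaches $G(\pi_t)\le\epsilon$ for some $t\le C^{2K^{N+1}}$, where*

$$C=\Big\lceil\frac{200\Lambda^2}{\epsilon^2\alpha d_{\min}}\Big\rceil,\qquad N=\Big\lfloor\frac{32\Lambda^3SK^2(1+\sqrt K/\lambda)}{\epsilon^2}\Big\rfloor.$$

On this class, the worst-case time to reach gap $\epsilon$ is therefore polynomial in $(S,K,1/\epsilon)$ for $\lambda=0$, and doubly exponential for every fixed $\lambda>0$.

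### 4.2 Trust-Region Analysis

**Theorem 3 (TRVO's Bound).** *Suppose that $\|\hat A_t-A^{\pi_t}\|_\infty\le\xi$ for all $t$. Let $\omega=1-e^{-\beta}$ and $x=\Lambda/T+2\xi$. On every finite MDP,*

$$\frac1T\sum_{t<T}G(\pi_t)\le\frac H\omega\big(x+4\sqrt{\lambda x}\big).$$

*On the MDP of Theorem 1,*

$$\eta^*-\eta_T\le\Lambda\exp\Big(-\frac{\omega T}{768S^2}\Big)+\frac{1536S^2\xi}{\omega}.$$

The first bound involves neither the size of the MDP nor a distribution mismatch coefficient. The second shows that TRVO solves the instance of Theorem 1 in $O(S^2\log(1/\epsilon))$ iterations. There, all advantages are Lipschitz functions of the first two moments of the $3S$ rewards. Hence $\tilde O(S^5/\epsilon^2)$ steps of uniform exploration give an accurate enough critic.

The first bound is polynomial in $1/\epsilon$, and one may hope for a bound that depends on the size of the MDP instead, as for risk-neutral policy iteration. Call a sequence of policies *improving* if $\mathbb E_{d_{\pi_{t+1}}}[A^{\pi_t}]\ge0$ for all $t$. With exact evaluation, policy iteration under any switching rule, MVPI, and TRVO with any radius all produce improving sequences.

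**Theorem 4 (Limit of Policy Improvement).** *Fix $\lambda>0$ and $\gamma\in(0,1)$. For every sufficiently large $n$, there is an MDP with $2n+5$ states and two actions in which every policy with zero gap is optimal. This MDP has a risk-neutral optimal policy $\pi_0$ from which every improving sequence satisfies $\eta^*-\eta_t\ge\gamma^2\epsilon_0$ for all $t\le2^{n/2}/6$.*

## 5 THE LADDER ENVIRONMENT

We now describe the MDP of Theorem 1. Let $S=2n$. The initial state and every next state are uniform on $\{1,\dots,S\}$, and the actions are $i\in\{0,1,2\}$. Set

$$m=100S,\qquad (m_0,m_1,m_2)=(m,1,1),\qquad c=\frac{2\lambda\rho^2}S,\qquad p_s=2\min\{s-1,n\}-\frac18 .$$

Action $i$ in state $s$ pays a reward in $\{-1,0,1\}$ with mean $r$ and second moment $\frac12+\frac r\lambda-b$, where

$$r=\rho i,\qquad b=-\frac c\lambda\Big(ip_s+\frac{i(i-1)}2\Big).$$

Such a reward exists by Lemma 1, since $|r|\le2\rho$ and $|b|\le5\rho^2$.

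Let $x_s=\pi(1|s)+2\pi(2|s)$ be the *level* of state $s$, and let $z=\sum_sx_s$, so that $J_\pi=\rho z/S$. For $y=\rho\zeta/S$ and $i\in\{0,1\}$, Lemma 1 gives

$$\mathbb E R_y(s,i+1)-\mathbb E R_y(s,i)=c\,(\zeta-p_s-i).\tag{5}$$

Each state thus has two rungs, with thresholds $p_s$ and $p_s+1$. Climbing a rung raises $z$ by one, which makes the next rung profitable. The last $n$ states share their thresholds and provide a constant final gain.

The idea of the proof is as follows. While a state waits $t$ iterations for its turn, the logits of actions 1 and 2 sink to about $-\log t$. When its turn comes, action 1 takes over first. Before action 2 can replace it, the logits of all $m$ copies of action 0 must sink to a similar depth. The logits sum to zero, so that of action 1 rises to about $m\log t$. The state then moves so slowly that the next one waits about $t^m$ iterations.

## 6 CONCLUSIONS

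Risk aversion leaves the cost of finding a stationary point unchanged, but it can make the cost of finding a local optimum doubly exponential for the same algorithm. Plateaus of the kind conjectured by Eldowa et al. (2022) do exist, and TRVO escapes them at a polynomial rate. We do not claim that their particular experiment follows our mechanism.

Some questions remain. Theorems 1 and 2 agree on the number of exponentials but not on the polynomial at the top, and Theorem 2 covers only exact gradients and uncontrolled transitions. Our bound for the sampled algorithm uses tied parameters and a polynomially small step-size. Finally, Theorem 3 concerns the exact trust-region step, whereas implementations usually approximate it by a natural gradient step.

## A Proofs of the Main Results

### A.1 Auxiliary Lemmas

We repeatedly use that $0\le e^{-X}-1+X\le X^2$ and $|e^{-X}-1|\le2|X|$ for $|X|\le1$.

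**Lemma 1.** *If $|r|\le\min\{1,\lambda\}/8$ and $|b|\le1/8$, there is a reward in $\{-1,0,1\}$ with mean $r$ and second moment $\frac12+\frac r\lambda-b$. It satisfies $\mathbb E R_y=\lambda(b+2yr-y^2-\frac12)$.*

*Proof.* The second moment lies in $[1/4,3/4]$, hence between $|r|$ and 1. The formula follows by expanding $R_y$. ∎

In an uncontrolled MDP, the state occupancy $d(s)$ does not depend on the policy. Writing $\bar R_y(s,a)=\mathbb E R_y(s,a)$, we have

$$A^\pi(s,a)=\bar R_{J_\pi}(s,a)-\sum_{a'}\pi(a'|s)\bar R_{J_\pi}(s,a').$$

In particular $|A^\pi|\le\Lambda$. For the tabular softmax, $\partial\eta/\partial\theta_{s,a}=d(s)\pi(a|s)A^\pi(s,a)$.

**Lemma 2.** *On an uncontrolled MDP, exact MVAC with the tabular softmax and $\alpha\le1/\Lambda$ satisfies $\eta_{t+1}-\eta_t\ge\frac\alpha2\|\nabla\eta_t\|^2$. Hence $\sum_t\alpha\|\nabla\eta_t\|^2\le2\Lambda$.*

*Proof.* In a single state, the second derivative of $\theta\mapsto\mathbb E_{\pi_\theta}[f]$ in direction $v$ is $\mathbb E_{\pi_\theta}[(f-\mathbb Ef)(v-\mathbb Ev)^2]$. Its absolute value is at most $(\max f-\min f)\|v\|^2$. So $\theta\mapsto L_{\pi_\theta}(J_t)$ is $\Lambda$-smooth. By (1), this function lies below $\eta$ and has the same value and gradient at $\theta_t$. The standard ascent inequality completes the proof. ∎

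*Proof of Proposition 1.* Let $a^*$ be a best action in some state. If it has the largest logit, then $\pi(a^*)A(a^*)\ge\pi(a)A(a)$ for all $a$, so it keeps the largest logit. Hence $\pi_t(a^*|s)\ge1/K$ for all $t$. By Cauchy–Schwarz, $\|\nabla\eta_t\|^2\ge G_t^2/(SK^2)$, where $G_t=G(\pi_t)=\eta^*-\eta_t$. Lemma 2 gives $G_{t+1}\le G_t-\alpha G_t^2/(2SK^2)$. So $1/G_t$ grows by at least $\alpha/(2SK^2)$ per step. ∎

### A.2 The Landscape of the Ladder

**Lemma 3.** *The ladder satisfies (3). Moreover, $\eta^*-\eta_\pi\ge\epsilon_0$ whenever $z\le S$ and $S\ge4$.*

*Proof.* Order the $2S$ rungs by their thresholds $h_0\le\dots\le h_{2S-1}$. Then $-\frac18\le h_k\le\min\{k-\frac18,\,S+1\}$. Let $P_k$ be the probability that $\pi$ climbs rung $k$. This is $\pi(\{1,2\}|s)$ for the first rung of $s$ and $\pi(2|s)$ for the second, so $z=\sum_kP_k$.

Let $f(\zeta)=\sum_k(\zeta-h_k)_+$. For $y=\rho\zeta/S$, and omitting the constant $-\lambda/2$, Lemma 1 gives

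$$L_\pi(y)=\frac cS\Big[\sum_kP_k(\zeta-h_k)-\frac{\zeta^2}2\Big],\qquad g(y)=\frac cS\Big[f(\zeta)-\frac{\zeta^2}2\Big].$$

The bound on $h_k$ implies that $f'(\zeta)\ge\min\{2S,\zeta+\frac18\}$ almost everywhere.

The function $\phi(\zeta)=f(\zeta)-\sum_kP_k(\zeta-h_k)$ is nonnegative, its derivative is $f'-z$, and $G(\pi)=\frac cS\phi(z)$. Integrating over $[z-\frac18,z]$ yields

$$\phi(z)\ge\int_0^{1/8}\min\{2S-z,v\}\,dv\ge\frac1{16}\min\Big\{2S-z,\frac18\Big\}\ge\frac{2S-z}{256S}.$$

An optimal policy has zero gap, so it has $P_k=1$ for all $k$. Therefore

$$\eta^*-\eta_\pi=\frac cS\Big[\frac{4S^2-z^2}2-\sum_k(1-P_k)h_k\Big]\le3c\,(2S-z)\le768S^2G(\pi).$$

For the last claim, note that $\eta_\pi\le g(J_\pi)$ and $\eta^*=\max g$. The function $f(\zeta)-\zeta^2/2$ is nondecreasing on $[0,2S]$, with derivative $2S-\zeta$ on $[S+1,2S]$. So $z\le S$ implies $\eta^*-\eta_\pi\ge c(S-1)^2/(2S)\ge\lambda\rho^2/2$. ∎

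### A.3 Linearizing the Actor's Dynamics

By Section 3.3, both parts of Theorem 1 can be analysed with the tied softmax. From now on $S$ is sufficiently large in terms of $\lambda$ and $\gamma$. In both parts, $\alpha c\le0.01$.

Fix a state $s$ and drop it from the notation. Define

$$u_t(i)=\exp\big(-\theta_{t,i}/\sqrt{m_i}\big),\qquad Z_t=\sum_i\frac{m_i}{u_t(i)},\qquad\text{so that}\qquad\pi_t(i)=\frac{m_i}{u_t(i)Z_t}.$$

The update of MVAC is $u_{t+1}(i)=u_t(i)e^{-X_t(i)}$, where

$$X_t(i)=\frac{\alpha}{m_iB}\sum_{l=1}^B\delta_l\,\mathbf 1\{s_l=s\}\big(\mathbf 1\{a_l=i\}-\pi_t(i)\big).$$

For exact MVAC, $X_t(i)=\alpha\pi_t(i)A^{\pi_t}(i)/(m_iS)$. In both cases $\sum_im_iX_t(i)=0$, so

$$u_t(0)^m\,u_t(1)\,u_t(2)=1.\tag{6}$$

In particular, some $u_t(i)$ is at most one, and $Z_t\ge1$.

Define the *clock* of the state by $\tau_t=\sum_{k<t}\Delta_k$, where $\Delta_k=\alpha c/(SZ_k)$. Let $\zeta_t=z_t$ for exact MVAC and $\zeta_t=(1-\gamma^{T_J})z_t$ for MVAC. In both cases $0\le\zeta_t\le z_t$. Let $a_t$ be the vector with $\sum_i\pi_t(i)a_t(i)=0$ and

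$$a_t(i+1)-a_t(i)=\zeta_t-p_s-i\qquad(i=0,1).$$

Then $|a_t(i)|\le5S$. With $\mathbb E_t$ denoting expectation given the previous iterations, we claim that

$$u_t(i)\,\mathbb E_t[X_t(i)]=\Delta_t\,a_t(i).\tag{7}$$

For exact MVAC, this follows from (5). For MVAC, the next state is independent of the action, so the critic terms in $\delta_l$ contribute nothing to the mean. Each $s_l$ is uniform and independent of $\hat J_t$. Finally, (5) is affine in $y$, and $\mathbb E_t[\hat J_t]=\rho\zeta_t/S$. This proves (7).

**Lemma 4.** *Let $\kappa=10^{-3}$ and $e_t(i)=u_t(i)-1+\sum_{k<t}\Delta_ka_k(i)$. Consider the event*

$$|e_t(i)|\le\kappa(1+\tau_t)\quad\text{for all states, all actions and all }t\le T^*.\tag{8}$$

*It always holds in case (a), and it has probability at least $1-e^{-S}$ in case (b).*

*Proof.* We omit the argument $i$. In case (a), $|X_t|\le5\alpha c$. By (7),

$$0\le e_{t+1}-e_t\le u_tX_t^2\le25S\alpha c\,\Delta_t=50\alpha\lambda\rho^2\Delta_t\le\kappa\Delta_t .$$

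Consider case (b). We have $|\delta_l|\le D:=2\Lambda H$. Let $v=\alpha D^2/c$. Then $v=O(S^{-3})$ and $\alpha D\le v\le\kappa/2$. Also $|X_t|\le\alpha D$, and Jensen's inequality gives

$$\mathbb E_t[X_t^2]\le\frac{\alpha^2D^2\pi_t(i)}{Sm_i^2}\le\frac{v\Delta_t}{u_t}.$$

Let $M_t=\sum_{k<t}(u_{k+1}-\mathbb E_k[u_{k+1}])$. By (7),

$$0\le e_t-M_t\le\sum_{k<t}u_k\,\mathbb E_k[X_k^2]\le v\tau_t .$$

The $k$-th increment of the martingale $M$ has absolute value at most $4\alpha Du_k$ and conditional variance at most $4vu_k\Delta_k$. As long as the inequality in (8) holds for this state and action, $u_k\le6S(1+\tau_k)$.

Fix an integer $j\ge1$. Keep the $k$-th increment of $M$ only if that inequality has held up to time $k$ and $1+\tau_{k+1}\le2^j$. Both conditions are determined before iteration $k$, so the result is again a martingale. Its increments are bounded by $b_j=24\alpha DS\,2^j$, and its predictable quadratic variation is at most $V_j=24vS\,4^j$.

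Suppose the inequality first fails at a time $t$ with $2^{j-1}<1+\tau_t\le2^j$. Then this martingale reaches $x=\kappa2^{j-2}$ in absolute value. By Freedman's (1975) inequality, the probability of this is at most

$$2\exp\Big(-\frac{x^2}{2V_j+2b_jx/3}\Big)\le2\exp\Big(-\frac{\kappa^2}{784\,vS}\Big)=\exp\big(-\Omega(S^2)\big).$$

Since $\tau_t\le t\le T^*$, at most $2S^{S/2}$ values of $j$ occur. A union bound over these values and the $3S$ state-action pairs completes the proof. ∎

### A.4 Proof of the Plateau Bound

We work on the event (8) and consider only times $t\le T^*$. For each state, define

$$W_t=\sum_{k<t}\Delta_k(\zeta_k-p_s).$$

By (8), each of the following holds up to an additive error of at most $2\kappa(1+\tau)$:

$$u(0)-u(1)=W,\qquad u(2)-u(1)=\tau-W,\qquad u(2)-u(0)=\tau-2W.\tag{9}$$

This error is at most $0.008$ if $\tau\le3$, and at most $0.003\tau$ if $\tau\ge3$.

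**Lemma 5.** *The following hold in every state and at every time.*

*(i) If $W\le-\tau/2$, or if $W\le\tau/4$ and $\tau\le3$, then $x_s\le9/m$ and $Z\le2m(1+\tau)^{2/m}$.*

*(ii) If $\tau\ge3$ and $W\le0.48\tau$, then $x_s\le1$.*

*(iii) If $\tau\ge3$ and $0.4\tau\le W\le0.48\tau$, then $Z\ge(0.39\tau)^{m+1}$.*

*Proof.* (i) Since $u(1),u(2)\le6S(1+\tau)$, equation (6) gives $u(0)\ge(6S(1+\tau))^{-2/m}$.

If $\tau\le3$, then $u(0)\ge0.95$. By (9), $u(0)-u(1)\le0.758$ and $u(0)-u(2)\le0.008$. If $\tau>3$, then (9) gives $u(0)\le\min\{u(1),u(2)\}$.

In both cases $u(1)\ge u(0)/5$ and $u(2)\ge u(0)/2$. Hence $x_s\le9/m$ and $Z\le(m+7)/u(0)\le2m(1+\tau)^{2/m}$.

(ii) By (9), $u(2)\ge u(0)$. So $\pi(2)\le\pi(0)$, and $x_s=1+\pi(2)-\pi(0)\le1$.

(iii) By (9) and $u(1)>0$, both $u(0)$ and $u(2)$ are at least $0.39\tau$. By (6), $Z\ge1/u(1)=u(0)^mu(2)$. ∎

*Proof of Theorem 1.* Superscripts indicate states. Let $\sigma_0$ be the first time at which $\tau^1>3$. For $1\le j\le n$, let $\sigma_j$ be the first time $t\ge\sigma_{j-1}$ at which $W^j_t>0.48\,\tau^j_t$. A time that does not occur by $T^*$ is set to infinity.

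*Step 1: the states climb one at a time.* We claim that $z_t\le\frac18$ for $t<\sigma_0$. Suppose this holds at all times before $t$. Then $W^1_t\le\tau^1_t/4$, and $W^s_t\le-\tau^s_t/2$ for $s\ge2$. Lemma 5(i) gives $z_t\le9S/m\le\frac18$, which proves the claim.

Consider the following statement.

> $(\mathrm H_j)$ The time $\sigma_{j-1}$ is finite, and $z_t\le2j-\frac78$ for $t<\sigma_{j-1}$. At time $\sigma_{j-1}$, state $j$ has $\tau^j\ge3$ and $W^j\le\tau^j/4$.

By the claim, $(\mathrm H_1)$ holds if $\sigma_0$ is finite.

Assume $(\mathrm H_j)$. We show by induction that $z_t\le2j-\frac78$ also for $\sigma_{j-1}\le t<\sigma_j$. Every state $s>j$ has $p_s\ge2j-\frac18$, so the bound at earlier times gives $W^s_t\le-\tau^s_t/2$. By Lemma 5(i), these states contribute at most $\frac18$ to $z_t$ in total. State $j$ contributes at most 1, by Lemma 5(ii). The remaining states contribute at most $2(j-1)$, which completes the induction.

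*Step 2: climbing is slow.* Assume $(\mathrm H_j)$ and $\sigma_j<\infty$. Let $\bar\tau_j$ be the clock of state $j$ at time $\sigma_{j-1}$, and let $T_j=\alpha c\,\sigma_j$.

The quantity $W^j-0.4\tau^j$ is negative at time $\sigma_{j-1}$ and exceeds $0.24$ at time $\sigma_j$. Iteration $t$ increases it by at most $3S\Delta_t=3\alpha c/Z_t$. Let $t'$ be the last time before $\sigma_j$ at which it is nonpositive. Iteration $t'$ adds at most $0.03$, and Lemma 5(iii) applies at all times strictly between $t'$ and $\sigma_j$. Hence $0.21\le3\alpha c\,\sigma_j/(0.39\bar\tau_j)^{m+1}$, that is,

$$T_j\ge0.07\,(0.39\,\bar\tau_j)^{m+1}.\tag{10}$$

Since $\bar\tau_1\ge3$, this gives $T_1\ge0.07\cdot1.17^{m+1}\ge e^{m/7}$.

*Step 3: a waiting state has a fast clock.* Assume in addition that $j<n$ and $T_j\ge e^{m/7}$. By Step 1, state $j+1$ has $W\le-\tau/2$ up to and including time $\sigma_j$. Summing the increments of its clock and using Lemma 5(i), we get

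$$(1+\bar\tau_{j+1})^{1+2/m}\ge\frac{T_j}{2mS}.$$

Since $T_j\ge e^{m/7}$ and $m=100S$ is large, it follows that $0.39\,\bar\tau_{j+1}\ge T_j^{3/4}$. So $(\mathrm H_{j+1})$ holds. If $\sigma_{j+1}$ is finite, then (10) gives $T_{j+1}\ge T_j^{m/2}$.

*Conclusion.* If $\sigma_n$ were finite, induction on $j$ would give

$$\log\sigma_n\ge\log T_n\ge\frac m7\Big(\frac m2\Big)^{n-1}>S^{S/2},$$

which contradicts $\sigma_n\le T^*$. So there is a first index $j\le n$ with $\sigma_j=\infty$. Step 1 then shows that $z_t\le2n=S$ for all $t\le T^*$, and Lemma 3 gives (4). ∎

**Remark 1.** For $\gamma>0$, part (a) also holds with deterministic rewards. Let each action lead to one of three payout states, which pay $-1$, $0$ or $1$ and then return to a uniform ladder state. Up to a constant, the objective is the same function of the policy as before, with $(r,b)$ multiplied by $\gamma/(1+\gamma)$. It suffices to divide $(r,b)$ by this factor and to multiply $\rho$ by it, which changes only $\epsilon_0$.

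*Proof of Corollary 1.* Keep the pairs $(r,b)$ of the ladder, and let the reward be:

- uniform on $[-\frac12,\frac12]$ with probability $2q\lambda$;
- $-1$ with probability $q\big(\frac{1-\lambda}2-2\lambda b+2\lambda r\big)$;
- $-\frac12$ with probability $q\big(\frac{1-\lambda}2+2\lambda b-4\lambda r\big)$;
- $1$ otherwise.

The first three probabilities are nonnegative, and their sum is at most $q(1+\lambda)\le1$. For $|y|\le\frac12$, a direct computation gives

$$y-\mathbb E[(y-R)_+]/q=\text{const}+\lambda(b+2yr-y^2).$$

Now average over states and actions under $\pi$. The left side is concave in $y$ on all of $\mathbb R$, and the right side is maximized at the average of $r$, which lies in $(-\frac12,\frac12)$. By Lemma 1 and (1), $\mathrm{CVaR}_q(\pi)$ equals the ladder's $\eta_\pi$ plus a constant. The two objectives therefore have the same gradients and the same gaps. ∎

### A.5 Proof of the Upper Bound

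Set $t_0=1$ and $t_{i+1}=(Ct_i)^K$, so that $t_{N+1}\le C^{2K^{N+1}}$. Let $\delta=\epsilon/(2\Lambda)$. Call the window $[t_i,t_{i+1}]$ *quiet* if the values of $J_t$ in it differ by at most $\delta$.

*One of the first $N+1$ windows is quiet.* Let $r(s,a)$ denote the mean reward. For two actions of a state with different mean rewards, $\bar R_y(s,a)-\bar R_y(s,a')$ is affine in $y$ with slope $2\lambda(r(s,a)-r(s,a'))$. Let $Y$ be the set of zeros of these functions, so that $|Y|+1\le SK^2$. Define

$$\varrho(y)=\min\{1,\operatorname{dist}(y,Y)\},\qquad\Psi(y)=\int_0^y\varrho .$$

In every state, $2\lambda\varrho(J_t)\,|r(a)-r(a')|\le|A(a)|+|A(a')|$. Averaging over independent $a,a'\sim\pi_t$ gives

$$\lambda\varrho(J_t)\sum_a\pi_t(a)\,|r(a)-\mathbb E_{\pi_t}r|\le\sum_a\pi_t(a)|A(a)|.$$

Comparing the $\ell_1$ and $\ell_2$ norms in each state, we obtain $\varrho(J_t)\|\nabla J_t\|\le\sqrt K\,\|\nabla\eta_t\|/\lambda$.

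As a function of $\theta$, $J$ is 1-Lipschitz and 2-smooth. Since $\varrho$ is 1-Lipschitz and $\alpha\le\frac12$,

$$|\Psi(J_{t+1})-\Psi(J_t)|\le\varrho(J_t)|J_{t+1}-J_t|+\tfrac12(J_{t+1}-J_t)^2\le\Big(1+\frac{\sqrt K}\lambda\Big)\alpha\|\nabla\eta_t\|^2 .$$

By Lemma 2, the total variation of $\Psi(J_t)$ is at most $2\Lambda(1+\sqrt K/\lambda)$.

The set $Y$ cuts an interval of length $\delta$ into at most $SK^2$ pieces, and the integral of $\varrho$ over a piece of length $l$ is at least $l^2/4$. So every window that is not quiet uses variation at least $\delta^2/(4SK^2)$. There are at most $N$ such windows.

*The gap is small at the end of a quiet window.* Fix a state and set

$$u_t(a)=e^{-\theta_{t,a}},\qquad Z_t=\sum_a e^{\theta_{t,a}},\qquad\Delta_t=\frac{\alpha d(s)}{Z_t},\qquad\tau_t=\sum_{k<t}\Delta_k .$$

The logits sum to zero, so $Z_t\ge K$. As in Section A.3,

$$u_t(a)=1-\sum_{k<t}\Delta_kA^{\pi_k}(a)+e_t(a),\qquad0\le e_t(a)\le\Lambda\sum_{k<t}\Delta_k\,|\theta_{k+1,a}-\theta_{k,a}|.$$

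Each logit changes by at most one per step, so $u_t(a)\le1+2\Lambda\tau_t$. By Cauchy–Schwarz and Lemma 2, we also have $e_t(a)\le\Lambda\sqrt{\alpha\tau_t}\sqrt{2\alpha\Lambda}\le\sqrt{2\Lambda\tau_t}$.

Let $\bar y=\tau_t^{-1}\sum_{k<t}\Delta_kJ_k$. Differences of $\bar R_y$ between actions are affine in $y$, so

$$\tau_t\big(\bar R_{\bar y}(a')-\bar R_{\bar y}(a)\big)=u_t(a)-u_t(a')-e_t(a)+e_t(a')\le u_t(a)+\sqrt{2\Lambda\tau_t}.$$

Average over $a\sim\pi_t$, using $\sum_a\pi_t(a)u_t(a)=K/Z_t\le1$. The slopes in $y$ are at most $4\lambda\le\Lambda$, so

$$\max_{a'}A^{\pi_t}(a')\le\frac1{\tau_t}+\sqrt{\frac{2\Lambda}{\tau_t}}+\Lambda|J_t-\bar y|.\tag{11}$$

Since $\prod_au_k(a)=1$, we have $Z_k\le K(1+2\Lambda\tau_t)^{K-1}$ for $k\le t$. Summing the increments of the clock gives $(1+2\Lambda\tau_t)^K\ge\alpha d_{\min}t/K$. At $t=t_{i+1}$, this yields $1+2\Lambda\tau_t\ge\alpha d_{\min}Ct_i/2$, and hence $\tau_t\ge49\Lambda t_i/\epsilon^2$.

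If the window is quiet, then $|J_t-\bar y|\le\delta+2t_i/\tau_t$, because $\tau_{t_i}\le t_i$. The right side of (11) is then at most $\epsilon$. This holds in every state, so $G(\pi_t)\le\epsilon$, which proves Theorem 2. ∎

### A.6 Proof of TRVO's Bound

Write $A_t=A^{\pi_t}$. In each state, consider the distribution that follows $\pi_t$ with probability $1-\omega$ and otherwise plays an action maximizing $A_t$. It satisfies the constraint, because the divergence is at most $-\log(1-\omega)=\beta$. Therefore

$$\sum_a\pi_{t+1}(a|s)A_t(s,a)\ge\omega\max_aA_t(s,a)-2\xi.\tag{12}$$

Since $\max_aA_t\ge0$, summing (2) over $t$ gives $\lambda\sum_{t<T}(J_{t+1}-J_t)^2\le\Lambda+2\xi T=xT$.

Let $y=J_t$, and let $\mathcal T$ be the Bellman optimality operator for $R_y$, with fixed point $V_y^*$. Then $\max_aA_t=\mathcal TV^{\pi_t}_y-V^{\pi_t}_y$. The performance difference lemma and (12) give

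$$V_y^{\pi_{t+1}}\ge(1-\omega)V_y^{\pi_t}+\omega\,\mathcal TV_y^{\pi_t}-2\xi H .$$

Let $E_t=\|V^*_{J_t}-V^{\pi_t}_{J_t}\|_\infty/H$, so that $G(\pi_t)\le E_t\le\Lambda$. The difference between the value functions of two policies is affine in $y$, with slope at most $4\lambda H$ in absolute value. Since $\mathcal T$ is a $\gamma$-contraction,

$$E_{t+1}\le\Big(1-\frac\omega H\Big)E_t+2\xi+4\lambda|J_{t+1}-J_t| .$$

Summing over $t<T$ and applying Cauchy–Schwarz proves the first claim of Theorem 3.

On the ladder, the state occupancy is the same for all policies. So (2), (12) and (3) give

$$\eta_{t+1}-\eta_t\ge\omega G(\pi_t)-2\xi\ge\frac{\omega}{768S^2}(\eta^*-\eta_t)-2\xi .$$

Unrolling this recursion proves the second claim. ∎

### A.7 Proof of the Limit of Policy Improvement

Set $\ell=\rho\gamma^{n+2}$, $w=\ell2^{-n}$ and $x_*=\gamma\rho$. Throughout, $n$ is sufficiently large in terms of $\gamma$.

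*A recursion with exponentially many pieces.* Let

$$\phi_x(y)=2x(y+w)-x^2=(y+w)^2-(y+w-x)^2 .$$

Let $F_k$ be the maximum of $\phi_x$ over the even multiples $x$ of $\ell2^{-k}$ in $[0,\ell]$, and let $N_k$ be the maximum over the odd multiples. Then $F_0=0$, $N_0=\phi_\ell$, and

$$F_{k+1}=\max\{F_k,N_k\},\qquad N_{k+1}=\tfrac12(F_k+N_k)+\ell^24^{-k-1}.\tag{13}$$

The first identity is immediate. For the second, note that each maximum is attained at an admissible point closest to $y+w$. The maximizers $x$ and $x'$ of $F_k$ and $N_k$ can be chosen adjacent, and their midpoint is then a maximizer of $N_{k+1}$. Finally, $\phi_{(x+x')/2}=\frac12(\phi_x+\phi_{x'})+\frac14(x-x')^2$.

*The MDP.* Rewards depend only on the state and are specified by a pair $(r,b)$ through Lemma 1. The pair is $(0,0)$ unless stated otherwise.

- States $\mathsf c_0$ and $\mathsf n_0$ are absorbing, and $\mathsf n_0$ has $(r,b)=\gamma^{-n-2}(\ell,\,2w\ell-\ell^2)$.
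- For $0\le k\le n$, in state $\mathsf c_{k+1}$ the agent chooses between moving to $\mathsf c_k$ and moving to $\mathsf n_k$.
- For $0\le k<n$, state $\mathsf n_{k+1}$ moves to $\mathsf c_k$ or $\mathsf n_k$ with equal probability. It has $(r,b)=(0,\,H\gamma^{k-n-1}\ell^24^{-k-1})$.
- In the initial state, the agent chooses between $\mathsf c_{n+1}$ and an absorbing state with $(r,b)=(\rho,-\rho\ell)$.

By (13), the optimal normalized values of $\mathsf c_k$ and $\mathsf n_k$ for the reward $b+2yr$ are $\gamma^{k-n-2}F_k$ and $\gamma^{k-n-2}N_k$. Omitting the constant $-\lambda/2$ from $\eta$, $L$ and $g$, we obtain

$$g(y)=\lambda\big(U(y)-y^2\big),\qquad U(y)=\max\{F_{n+1}(y),\ x_*(2y-\ell)\}.$$

Every policy has $J_\pi\in[0,x_*]$.

*Policies with zero gap are optimal.* If $G(\pi)=0$, then $2J_\pi$ is a subgradient of $U$ at $J_\pi$. For $y\in[0,3\ell/4]$, every active piece of $U$ has slope at least $2y+w$. For $y\ge3\ell/4$, we have

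$$F_{n+1}(y)\le4\ell y<\tfrac23x_*y\le x_*(2y-\ell),$$

so the slope is $2x_*$. Hence $G(\pi)=0$ forces $J_\pi=x_*$ and $\eta_\pi=g(x_*)$. An optimal policy has zero gap, so this common value is $\eta^*=\lambda(x_*^2-x_*\ell)$.

*Improving sequences are slow.* Let $\pi_0$ always move to the next $\mathsf c$ state, so that $J_0=0$ and $\eta_0=0$. Along an improving sequence, (2) gives $L_{\pi_{t+1}}(J_t)\ge\eta_t\ge0$.

Let $h=\sqrt{w\ell}=\ell2^{-n/2}\le\ell/4$. On $[0,\ell/2]$ we have $U(y)\le(y+w)^2$, and hence $g(y)\le2\lambda h^2$. If $J_t\le\ell/4$, then (1) gives

$$2\lambda h^2\ge L_{\pi_{t+1}}(J_t+h)=L_{\pi_{t+1}}(J_t)+2\lambda h(J_{t+1}-J_t)-\lambda h^2 .$$

So $J_{t+1}-J_t\le\frac32h$. By induction, $J_t\le\ell/4$ for all $t\le2^{n/2}/6$. For these $t$,

$$\eta^*-\eta_t\ge\eta^*-g(J_t)\ge\lambda(x_*^2-x_*\ell-2h^2)\ge\tfrac12\lambda x_*^2=\gamma^2\epsilon_0 .$$

Finally, replace every pair $(r,b)$ by $(-r,b)$. By Lemma 1, this reflects $J$ and $y$, and it leaves $\eta$, $G$ and the set of improving sequences unchanged. All mean rewards are now nonpositive, so $\pi_0$ is risk-neutral optimal. This proves Theorem 4. ∎
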